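# Where Do the Hard Problems Begin for Random CNF-XOR Formulas?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random CNF-XOR formulas have well-separated solutions at every positive XOR-clause density, and SAT solvers scale exponentially on them in experiments. We ask at which density they become hard for every algorithm. For 2-CNF-XOR formulas of clause density $r<1$, we give an explicit density $\sigma(r)$, strictly inside the satisfiable region, below which a polynomial-time algorithm succeeds. We prove that polynomial time fails at every larger density if and only if linearization marks the limit of polynomial time for regular syndrome decoding. For wider clauses at low clause density ($r\le 2$ for 3-clauses), there is again an easy phase. There is also an exponentially hard phase just below the satisfiability threshold, assuming that decoding random linear codes takes time exponential in the number of errors.

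## 1 Introduction

Hashing-based algorithms for sampling and counting repeatedly solve a CNF formula conjoined with random XOR-clauses. Dudek, Meel and Vardi [2016] introduced random $k$-CNF-XOR formulas as a model of these queries and established a phase-transition in their satisfiability. They later observed that CryptoMiniSAT scales exponentially deep inside the satisfiable region, even when each half of the formula is easy alone [Dudek et al., 2017]. They also proved that the solutions are linearly separated at every positive XOR-clause density, and hypothesized that this causes the scaling.

This leaves open whether the difficulty belongs to the solver or to the formulas. Separation cannot decide the matter, since pure XOR formulas are separated and easy. In the worst case, 2-CNF-XOR satisfiability is NP-hard [Arvind and Guruswami, 2021]. For the random satisfiable formulas, we know of no earlier hardness result that applies to general algorithms.

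The main contribution of this paper is to locate the onset of hardness, exactly for $k=2$ and in part for larger $k$, by reductions from decoding problems. In particular:

1. We prove (in Section 3) that random 2-CNF-XOR formulas are easy below an explicit XOR-clause density $\sigma(r)>0.32$, and remain satisfiable beyond it. Their hardness at all densities above $\sigma(r)$ is *equivalent* to a hardness assumption on regular syndrome decoding.

2. We prove (in Section 4) that, for every $k$ and an explicit range of $r$, a solver near the phase-transition yields a decoder for random linear codes. Under an exponential decoding assumption, the satisfiable region therefore has both an easy and an exponentially hard phase.

3. We prove (in Section 5) that at XOR-clause density $s<1$, all XOR variable-probabilities $p$ with $|1-2p|<s$ give computationally equivalent problems.

## 2 Notations and Preliminaries

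The formula $F_k(n,rn)$ consists of $\lceil rn\rceil$ independent uniform $k$-clauses over $n$ variables. The formula $Q^p(n,sn)$ is a system $Ax=b$ of $d=\lceil sn\rceil$ equations over $\mathbb F_2$, where $b$ is uniform and the entries of $A$ are independent Bernoulli($p$). Their conjunction is $\psi^p_k(n,rn,sn)$, and we omit $p$ when $p=1/2$. The parameters $k,r,s$ and $p\in(0,1)$ are constants. To *solve* a formula is to output a solution, and *w.h.p.* means with probability tending to 1.

Let $\#F$ be the number of solutions of $F$. By pairwise independence, $F$ remains satisfiable after adding $d$ uniform XOR-clauses with probability at least $1-2^d/\#F$ [Dudek et al., 2016].

A *cube* of $F$ is a vector in $\{0,1,*\}^n$ that makes a literal of every clause true. Let $\dim F$ be the largest number of stars in a cube. A 2-clause $a\vee b$ gives the *implications* $\bar a\to b$ and $\bar b\to a$. For $r<1$, $F_2(n,rn)$ is satisfiable w.h.p. [Chvátal and Reed, 1992].

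Two variables are adjacent if they share a clause. The ball $\mathcal B(v,t)$ consists of the variables within distance $t$ of $v$ and the clauses on them. It *is a tree* if its variable-clause incidence graph is. We use the standard fact that, for fixed $t$, the empirical law of the balls of $F_k(n,rn)$ converges in probability to the law of the root's ball in a Galton–Watson formula. In that formula each literal lies in Poisson($kr/2$) child clauses. Independent weights may be attached to the variables.

In *regular syndrome decoding* [Augot et al., 2005], written $\mathrm{RSD}(B,\omega)$, we receive $\lfloor\omega d\rfloor$ lists of $B$ vectors and a target, all independent and uniform in $\mathbb F_2^d$. We must pick one vector from each list so that their sum is the target. For $\omega>1$, *linearization* solves this: keep two vectors per list and use Gaussian elimination [Bellare and Micciancio, 1997]. Esser and Santini [2024] classify the parameter regimes, and Kim et al. [2026] give recent attacks. We know of no polynomial-time algorithm for any $\omega<1$.

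**Assumption 1 (Linearization barrier).** For all $B\ge3$ and $\omega\in(0,1)$, every randomized polynomial-time algorithm solves $\mathrm{RSD}(B,\omega)$ with probability $o(1)$.

To *decode* with parameters $(d,N,\gamma)$ is to recover $e\sim\mathrm{Bernoulli}(\gamma)^N$ from $(H,He)$, where $H\in\mathbb F_2^{d\times N}$ is uniform. This is learning parity with noise in syndrome form.

**Assumption 2 (Exponential decoding).** For every $\theta\in(0,1)$ there is $\mu>0$ such that, for all small enough constants $\gamma>0$ and all large $N$, circuits of size $2^{\mu\gamma N}$ decode with parameters $(\lfloor\theta N\rfloor,N,\gamma)$ with probability at most $2^{-\mu\gamma N}$.

This matches the cost of information-set decoding [Prange, 1962; Canto Torres and Sendrier, 2016]. Subexponential algorithms have recently been found for sparse codes, but none is known for dense random codes [Silas, 2027]. Both assumptions are unproved. Our reductions are unconditional.

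**Lemma 1.** *Fix $\rho<1$ and $\epsilon>0$, and let $a\le(1-\epsilon)b$. An $a\times b$ matrix over $\mathbb F_2$ with independent entries, each satisfying $|1-2\Pr[\text{entry}=1]|\le\rho$, has rank $a$ with probability $1-e^{-\Omega(b)}$.*

*Proof.* A given set of $j$ rows sums to zero with probability at most $((1+\rho^j)/2)^b$. Choose $J$ with $1+\rho^J\le2^{\epsilon/2}$. Nonempty sets with $j\le J$ contribute at most $b^J((1+\rho)/2)^b$, and the others at most $2^{-\epsilon b/2}$. ∎

## 3 The Easy-Hard Transition for 2-CNF-XOR Formulas

Fix $0<r<1$. Consider the following equation for the law of a nonnegative integer random variable $C$:
$$C\overset{d}{=}\max(0,\;X-Y,\;1-Y).\tag{1}$$
Here $X$ and $Y$ are independent, and each is a sum of Poisson($r$) independent copies of $C$. Lemma 4 shows that the solution is unique. With $C'$ an independent copy of $C$, define
$$\sigma(r)=(1-r)\,\mathsf E[C]+r\,\mathsf E[\min(C,C')].$$

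**Theorem 2.** *Let $0<r<1$. Then $\sigma(r)>0.32$, and:*

*(a) If $s<\sigma(r)$, a randomized polynomial-time algorithm solves $\psi_2^p(n,rn,sn)$ w.h.p.*

*(b) If $s<\sigma(r)+re^{-4r}\log_2(3/2)$, then $\psi_2(n,rn,sn)$ is satisfiable w.h.p.*

*(c) Assumption 1 holds if and only if, for every $s>\sigma(r)$, every randomized polynomial-time algorithm solves $\psi_2(n,rn,sn)$ with probability $o(1)$.*

*Proof.* This follows from Lemmas 5, 8 and 9, proved in Section 3.1. ∎

Assumption 1 does not mention $r$. Hence $\sigma(r)$ is the computational threshold either for every $r\in(0,1)$ or for none. The easy phase extends to wider clauses.

**Corollary 3.** *For $k\ge2$, $0<r<1$ and $s<\sigma(r)$, a randomized polynomial-time algorithm solves $\psi_k^p(n,rn,sn)$ w.h.p.*

*Proof.* Keep two random literals of each clause and apply Theorem 2(a). ∎

For $p\le1/2$ these easy formulas have linearly separated solutions [Dudek et al., 2017], so separation does not mark the onset of hardness.

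### 3.1 Proofs

Write $F=F_2(n,rn)$ and $\sigma=\sigma(r)$. We place the solution set of $F$ between two product sets. It contains a cube with about $\sigma n$ stars, on which Gaussian elimination works. It is contained in a product of about $\sigma n$ implication chains, each of which behaves like one list of an RSD instance. The main work is to show that these two numbers agree.

We begin on the Galton–Watson formula. Following Gamarnik et al. [2006], we use random weights to break ties and bound a recursion from both sides. Achlioptas et al. [2021] use extremal boundary conditions similarly to count 2-SAT solutions.

Give each variable an independent weight $w=1+\eta u$, where $u$ is uniform on $[0,1]$ and $0\le\eta\le1$. The weight of a cube is the total weight of its stars. In a finite tree formula, let $\ell$ be the literal of a variable $v$ in its parent clause, or the positive literal if $v$ is the root. The *cost* of $v$ is the loss in the optimal weight of its subtree when $\ell$ is required to be true.

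Let $X$ and $Y$ be the total costs of the children attached through clauses containing $\bar\ell$ and $\ell$, respectively. Relative to the sum of the children's optima, the states "$\ell$ true", "$\ell$ false" and "$*$" have values
$$-X,\qquad -Y,\qquad w-X-Y.\tag{2}$$
So the cost of $v$ is $g_w(X,Y)=\max(0,X-Y,w-Y)$, and the star is strictly best exactly when $w>\max(X,Y)$.

On the Galton–Watson formula put $c_0^+=\infty$, $c_0^-=0$ and
$$c^+_{t+1}=g_w(X_t^+,Y_t^-),\qquad c^-_{t+1}=g_w(X_t^-,Y_t^+),$$
where $X_t^\pm,Y_t^\pm$ are the corresponding sums of the children's values $c_t^\pm$. Each $c_t^-$ is finite, so $\infty-\infty$ never occurs. The following lemma shows that the two bounds meet.

**Lemma 4.** *Almost surely, $c_t^+$ and $c_t^-$ converge to the same limit $c$. For $\eta=0$ this limit $C$ is the unique solution in law of (1). As $\eta\downarrow0$, $c\to C$ in $L^1$.*

*Proof.* The function $g_w$ increases in its first argument and decreases in its second. Hence $c_t^+\downarrow c^+$ and $c_t^-\uparrow c^-\le c^+$. Iterating $c^+_{t+1}\le2+X_t^+$ gives $c^+\le2Z$, where $Z$ is the size of a Poisson($r$) branching process. Since $r<1$, all the limits have finite mean.

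The key identity is
$$g_w(x,y)-g_w(y,x)=x-y.$$
The pairs $(X^+,X^-)$ and $(Y^+,Y^-)$ are i.i.d. and independent of $w$. Therefore
$$\mathsf Ec^+-\mathsf Ec^-=\mathsf E[g_w(X^+,Y^-)-g_w(Y^-,X^+)]=\mathsf E[X^+-Y^-]=r(\mathsf Ec^+-\mathsf Ec^-),$$
and so $c^+=c^-$.

For $\eta=0$, placing independent copies of any solution of (1) at depth $t$ produces a root value with the same law, lying between $c_t^-$ and $c_t^+$. This proves uniqueness. Finally, each $c_t^\pm$ is continuous in $\eta$, so $c\to C$ almost surely, dominated by $2Z$. ∎

Let $X,Y$ now be the limiting sums at the root, and put $\pi_\eta=\Pr[w>\max(X,Y)]$. The next lemma identifies this density of stars.

**Lemma 5.** *As $\eta\downarrow0$, $\pi_\eta\to\sigma$. Moreover, $\sigma>0.32$.*

*Proof.* Let $\eta>0$, let $\mathcal A$ be the countable set of positive atoms of $c$, and put $\alpha=\Pr[c\in\mathcal A]$. The event $w-Y\in\mathcal A$ is null. So, up to a null event, $c\in\mathcal A$ requires $X>0$ and $X-Y\in\mathcal A$. A summand of $X$ conditioned to lie outside $\mathcal A\cup\{0\}$ has no atoms and is independent of the other terms. Hence some summand must lie in $\mathcal A$. This gives $\alpha\le r\alpha$, so $\alpha=0$. In particular, (2) almost surely has a unique maximum.

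This maximum equals $c-X$, which has mean $(1-r)\mathsf Ec$. It also equals $w\mathbf 1\{\text{root is starred}\}$ minus the costs paid for the clauses that the root does not satisfy.

The root has Poisson($2r$) clauses. Add one more, with child cost $c'$, and let $c$ be the root's previous cost of satisfying it. When $c'>0$, this cost is paid exactly if $c'<c$, up to a null event. By the Mecke formula for Poisson processes, the expected total payment is $2r\,\mathsf E[c';\,c'<c]=r\,\mathsf E\min(c,c')$. Thus
$$\mathsf E[w;\ w>\max(X,Y)]=(1-r)\mathsf Ec+r\,\mathsf E\min(c,c').$$
The left side lies between $\pi_\eta$ and $(1+\eta)\pi_\eta$. The right side tends to $\sigma$ by Lemma 4.

For the bound, let $q=\Pr[C\ge1]$. By (1), $q\ge\Pr[Y=0]=e^{-rq}\ge e^{-q}$, so $q>0.567$. Hence $\sigma\ge(1-r)q+rq^2\ge q^2>0.32$. ∎

Let $\widetilde F$ have a variable $y_a$ for each literal $a$ of $F$, and a clause $\bar y_a\vee y_b$ for each implication $a\to b$. The map $y_a\mapsto a$ makes $\widetilde F$ a two-fold cover of $F$: each $y_a$ lies in exactly one lift of every clause on the variable of $a$. So a tree ball of $F$ lifts to two isomorphic balls. The following lemma applies the recursion to both formulas.

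**Lemma 6.** *For every $\epsilon>0$, w.h.p. a randomized polynomial-time algorithm finds a cube of $F$ with at least $(\sigma-\epsilon)n$ stars, and $\dim\widetilde F\le2(\sigma+\epsilon)n$.*

*Proof.* Draw the weights, and copy them to $\widetilde F$. If $\mathcal B(v,t+1)$ is a tree, compute $X_t^\pm,Y_t^\pm$ at $v$. Call $v$ *accepted* if $w>\max(X_t^+,Y_t^+)$, and *rejected* if $w<\max(X_t^-,Y_t^-)$.

Take a maximum-weight cube of $F$ or $\widetilde F$, and freeze its values at distance at least $t+1$ from $v$ or its lift. The cube remains optimal for the resulting tree problem, whose boundary costs are $0$ or $\infty$. Every subtree is feasible, so $X$ and $Y$ are never both infinite. By induction all costs lie between their lower and upper bounds. Hence the cube stars every accepted variable and no rejected variable.

By Lemma 4, the probabilities of being accepted and of not being rejected both tend to $\pi_\eta$ as $t\to\infty$. Choose $\eta$ small and then $t$ large. Lemma 5 and local convergence show that w.h.p. at least $(\sigma-\epsilon/2)n$ variables are accepted, and at most $(\sigma+\epsilon)n/(1+\eta)$ are not rejected. All weights lie in $[1,1+\eta]$, so the bound on $\dim\widetilde F$ follows.

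Acceptance is a strict inequality involving finitely many weights. A constant number of bits per weight therefore certifies it for all but $\epsilon n/2$ accepted variables. Delete the literals of the certified variables from $F$. The remaining formula is satisfiable, since an optimal cube stars them all. Solving it by 2-SAT gives the required cube. ∎

A *chain* is a sequence $\ell_1,\dots,\ell_h$ of literals on distinct variables such that $F$ implies $\ell_{j+1}\to\ell_j$ for all $j<h$. In every solution, the true literals of a chain form an initial segment. The next lemma adapts Fulkerson's [1956] proof of Dilworth's theorem so that each variable, rather than each literal, is covered once.

**Lemma 7.** *For every $\epsilon>0$, w.h.p. a polynomial-time algorithm partitions the variables of $F$ into at most $(\sigma+\epsilon)n$ chains.*

*Proof.* Let $G$ be the graph on the literals that joins $a$ to $b$ when a nonempty implication path leads from $\bar a$ to $b$. This relation is symmetric, and loops are allowed.

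We first bound the number of cycles. A tree formula has no implication cycle. Its variables can also be negated so that every clause has one positive and one negative literal, and then every edge of $G$ joins opposite signs. In the Galton–Watson formula each literal implies only finitely many others. So, for fixed $h$ and large $t$, all but an arbitrarily small fraction of the literals of $F$ have their implication paths, and their $G$-walks of length at most $h$, inside a tree ball of radius $t$. Thus w.h.p. only $o(n)$ literals lie on implication cycles or on odd closed $G$-walks of length at most $h$. Since $h$ is arbitrary, every family of disjoint odd cycles of $G$, loops included, has $o(n)$ members.

Now take a left and a right copy of the literals, joined according to $G$. Compute a maximum matching of this bipartite graph, of size $\nu$. By König's theorem there is a vertex cover $(K_1,K_2)$ of size $\nu$. The set
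$$J=\{a:\bar a\notin K_1,\ a\notin K_2\}$$
has at least $2n-\nu$ elements, and no nonempty implication path starts and ends in $J$. Star $y_a$ for $a\in J$, set $y_b=1$ for every $b$ reached from $J$ by a nonempty path, and set the rest to $0$. This is a cube of $\widetilde F$, so $\nu\ge2n-\dim\widetilde F$.

Read the matching as $\nu$ arcs between literals. They form disjoint paths and cycles in $G$. Taking alternate arcs gives a matching $\mathcal M$ of $G$ with $|\mathcal M|\ge\nu/2-o(n)$, since only odd cycles cause a loss.

The edges of $\mathcal M$ and the $n$ pairs $\{v,\bar v\}$ form $n-|\mathcal M|$ alternating paths and some alternating cycles. Each path is a chain, since an edge $\{\bar a,b\}$ means that $a$ implies $b$. Each cycle gives an implication cycle, so there are $o(n)$ of them, and deleting one edge of $\mathcal M$ turns each into a chain. The number of chains is at most $\tfrac12\dim\widetilde F+o(n)$. Apply Lemma 6 with $\epsilon/2$. ∎

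A cube has at most one star on each chain. So Lemmas 6 and 7 also show that $\dim F/n\to\sigma$ in probability. We now add the XOR-clauses.

**Lemma 8.** *Parts (a) and (b) of Theorem 2 hold.*

*Proof.* For (a), use Lemma 6 to find a cube with at least $(s+\epsilon)n$ stars, without looking at $A$. By Lemma 1, the starred columns of $A$ have rank $d$ w.h.p. Gaussian elimination then finds a solution of $Ax=b$ in the cube.

For (b), w.h.p. $I=(re^{-4r}+o(1))n$ clauses share no variable with any other clause. Each has three solutions but admits only one star. Hence $\#F\ge2^{\dim F}(3/2)^I$, and pairwise independence finishes the proof. ∎

**Lemma 9.** *Part (c) of Theorem 2 holds.*

*Proof.* Suppose that an algorithm succeeds at some $s>\sigma$ with probability bounded below for infinitely many $n$. Cut the chains of Lemma 7 into pieces of length at most $B-1$, which adds at most $n/(B-1)$ chains. For suitable constants $B\ge3$ and $\omega<1$, w.h.p. there are at most $m=\lfloor\omega d\rfloor$ chains.

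Take an $\mathrm{RSD}(B,\omega)$ instance in dimension $d$, with lists $(u_{i0},\dots,u_{i,B-1})$ and target $y$. For each of the $O(1)$ values of $n$ with $\lceil sn\rceil=d$, sample $F$ and compute its chains $(\ell_{ij})_j$. Form the system
$$\sum_i\sum_{j\ge1}\ell_{ij}\,(u_{ij}+u_{i,j-1})=y+\sum_{i=1}^m u_{i0}.\tag{3}$$
Each variable appears in exactly one chain. So (3) is a uniform system $Ax=b$, independent of $F$.

Suppose the algorithm returns a solution in which chain $i$ has $j_i$ true literals, and put $j_i=0$ for unused lists. Then (3) telescopes to $\sum_i u_{ij_i}=y$. Thus Assumption 1 fails.

Conversely, suppose that an algorithm solves $\mathrm{RSD}(B,\omega)$, with $\omega<1$, with probability bounded below in infinitely many dimensions. For a small constant $\alpha\in(0,\sigma)$, w.h.p. $F$ has at least $\alpha n$ connected components that consist exactly of a path $\ell_{B-1}\to\dots\to\ell_1$. Put
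$$s=\sigma+(1-\omega)\alpha/2,\qquad d'=\lfloor\alpha n\rfloor,\qquad m=\lfloor\omega d'\rfloor,$$
and reserve $m$ of these components.

Lemma 6 with $\epsilon=(1-\omega)\alpha/4$ gives a cube with at least $(\sigma-\epsilon)n-m\ge d-d'$ stars outside the reserved components. Keep exactly $d-d'$ of these stars, and fix all other unreserved variables within the cube. By Lemma 1, the kept columns of $A$ are independent w.h.p.

Modulo their span, what remains is a uniform system of $d'$ equations on the reserved components. Choose the $u_{i0}$ uniformly and read (3) backwards to obtain a uniform RSD instance in dimension $d'$. Any solution of it satisfies the reserved components, and Gaussian elimination supplies the kept stars. Since $d'$ takes every large integer value, we solve $\psi_2(n,rn,sn)$ with probability bounded below for infinitely many $n$. ∎

## 4 The Hardness of k-CNF-XOR Formulas Near the Phase-Transition

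For $k\ge3$ we give a different reduction, which starts from ordinary decoding. Call $(k,r)$, with $r>0$, *admissible* if
$$k=2,\ r<1,\qquad\text{or}\qquad k=3,\ r\le2,\qquad\text{or}\qquad k\ge4,\ r\le2^{k-1}/k.$$
In these ranges $F_k(n,rn)$ alone is solved w.h.p. in polynomial time [Chvátal and Reed, 1992; Frieze and Suen, 1996]. They include the 3-clause densities $1$ and $2$ tested by Dudek et al. [2017].

**Theorem 10.** *Let $(k,r)$ be admissible, $\epsilon=r2^{-k-1}$ and $N=\lceil(1-\epsilon)n\rceil$. There is a constant $\Gamma$ such that w.h.p. $F=F_k(n,rn)$ has the following property for all $d\le N$ and $\gamma\in(0,1/2]$. If a circuit of size $T$ solves $F$ conjoined with $d$ uniform XOR-clauses with probability $\delta$, then a circuit of size $T+\mathrm{poly}(n)$ decodes with parameters $(d,N,\gamma)$ with probability at least*
$$\left(\delta\,2^d/\#F\right)^2e^{-\Gamma\gamma^2n}.$$

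*Proof.* This follows from Lemma 15, proved in Section 4.1. ∎

The point is that the loss is quadratic in $\gamma$, while the assumed cost of decoding is linear in $\gamma$. Let $\phi_k(r)$ be the supremum of the $s$ for which $\psi_k(n,rn,sn)$ is satisfiable w.h.p.

**Corollary 11.** *Let $(k,r)$ be admissible.*

*(a) If $s<e^{-kr}$, a polynomial-time algorithm solves $\psi_k^p(n,rn,sn)$ w.h.p.*

*(b) Under Assumption 2, there is $\eta>0$ such that, for $\phi_k(r)-\eta<s<\phi_k(r)$, no family of circuits of size $2^{\eta n}$ solves $\psi_k(n,rn,sn)$ w.h.p.*

*Proof.* For (a), solve the CNF part, star the $(e^{-kr}+o(1))n$ variables that occur in no clause, and apply Lemma 1.

For (b), suppose such circuits exist. Then w.h.p. over $F$ they succeed with conditional probability $\delta\ge1/2$. By Markov's inequality, w.h.p. $\#F\le2^{(1-2\epsilon)n}$. The formula at density $\phi_k(r)+\eta$ is not satisfiable w.h.p. So, by pairwise independence, $\#F\le2^{(\phi_k(r)+2\eta)n}$ with probability bounded below for infinitely many $n$.

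For these $n$, fix an $F$ that has all three properties and satisfies Theorem 10. Since $\delta\le2^{-d}\#F$, we have $d\le\lfloor(1-\epsilon)N\rfloor$ for large $n$. A decoder can ignore extra rows, so we decode at $\theta=1-\epsilon$ with probability at least $\frac14 2^{-6\eta n}e^{-\Gamma\gamma^2n}$.

Let $\mu$ be given by Assumption 2. Choose $\gamma$ small enough that $e^{-\Gamma\gamma^2n}\ge2^{-\mu\gamma N/2}$, and then take $\eta<\mu\gamma(1-\epsilon)/14$. This contradicts the assumption. ∎

Theorem 10 also covers the queries of hashing-based counters, where $d\ge\log_2\#F-O(\log n)$. Taking $\gamma=N^{-1/2}$, a polynomial-size solver with constant success probability gives a polynomial-size decoder with inverse-polynomial success probability. This is the low-noise regime of Alekhnovich [2003].

### 4.1 Proofs

We show that every solution admits almost $n$ linearly independent local moves. Applying each move with probability $\gamma$ then hides a decoding error inside a nearly uniform solution.

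We use the *whitening* process [Parisi, 2002; Maneva et al., 2007]. A variable *supports* a clause under a solution $x$ if it supplies the only true literal. Let $W_0=\emptyset$. Let $W_{j+1}$ contain each variable $v$ such that every clause supported by $v$ has another variable in $W_j$. These sets increase with $j$. The following lemma holds for all solutions at once.

**Lemma 12.** *For admissible $(k,r)$ and $\epsilon'>0$, there is $R$ such that w.h.p. every solution has $|W_R|\ge(1-\epsilon')n$.*

*Proof.* If a solution violates this, then $|W_{j+1}\setminus W_j|\le n/R$ for some $j<R$. Let $K$ and $K'$ be the complements of $W_j$ and $W_{j+1}$, and write $|K|=\beta n$ with $\beta\ge\epsilon'$. Then:

1. Every variable of $K'$ supports a clause lying inside $K$.
2. No clause consists of $k$ false literals on $K$.
3. No clause has $k-1$ false literals on $K$ and its last variable outside $K$, since that variable would support the clause and belong to $K'$.

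Make the number of clauses Poisson, which costs a factor $O(\sqrt n)$ in probability. For fixed $K$, $K'$ and values on $K$, these conditions concern disjoint sets of clauses and are independent. Put $\lambda=rk2^{-k}\beta^{k-1}$. The expected clause counts are asymptotically $\lambda$ per variable in (1.), $\lambda\beta n/k$ in (2.), and $2\lambda(1-\beta)n$ in (3.).

A union bound gives probability at most $\exp\big(n\max_{\beta\ge\epsilon'}f(\beta)+\delta_Rn+o(n)\big)$. Here $\delta_R\to0$ as $R\to\infty$, and
$$f(\beta)=\mathcal H(\beta)+\beta\ln\!\big(2(1-e^{-\lambda})\big)-\lambda\beta/k-2\lambda(1-\beta),$$
with $\mathcal H$ the entropy in nats. It remains to show that $f<0$ on $(0,1]$. Expanding $\mathcal H$ and using $\ln(1-e^{-\lambda})\le\ln\lambda-\lambda/2+\lambda^2/24$ gives
$$\frac{f(\beta)}{\beta}\le1+\ln\frac{2\lambda}\beta-\sum_{i\ge1}\frac{\beta^i}{i(i+1)}-\frac\lambda2+\frac{\lambda^2}{24}-\frac\lambda k-\frac{2\lambda(1-\beta)}\beta.\tag{4}$$

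For $k=2$, the right side is at most $1+\ln r-r-(1-r)\beta/2<0$.

For $k=3$, its derivative in $r$ is at least $1/r-9/28>0$, so we may take $r=2$. Keeping the terms $i\le5$ gives
$$1+\ln\tfrac32+\ln\beta-2\beta+\tfrac{17}{24}\beta^2-\tfrac1{12}\beta^3-\tfrac{17}{640}\beta^4-\tfrac1{30}\beta^5.$$
With $u=1-\beta$ and $\ln\beta\le-u-u^2/2-u^3/3$, this is at most $-0.029+0.107u-0.34u^2<0$.

For $k\ge4$, drop the last two terms of (4). The rest increases with $\lambda$, and $\lambda\le\beta^3/2$. Keeping $i\le4$ and using $\ln\beta\le\beta-1$ gives the bound $-1+\frac32\beta-\frac16\beta^2-\frac13\beta^3-\frac1{30}\beta^4$. This increases on $[0,1]$ to $-1/30$. ∎

Take $R$ from Lemma 12 with $\epsilon'=\epsilon/2$. Choose $D$ so that w.h.p. all but $\epsilon n/2$ variables $v$ are *regular*, meaning that $\mathcal B(v,2R)$ is a tree with at most $D$ variables. Fix a satisfiable $F$ with both properties, and let $S$ be its solution set. Call $v$ *movable* at $x\in S$ if it is regular and lies in $W_R$. At least $N$ variables are movable at every $x$.

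**Lemma 13.** *Each movable $v$ has a move $M_v(x)\in\mathbb F_2^n$, supported in $\mathcal B(v,R-1)$, with $x+M_v(x)\in S$. Movability and the move depend only on the values of $x$ in $\mathcal B(v,R)$. The moves at $x$ are linearly independent.*

*Proof.* The *level* of a variable is the least $j$ for which it lies in $W_j$. Flip $v$. Whenever a flipped variable supports a clause under $x$, also flip the first variable of lower level in that clause.

The new variable does not support that clause, so the process moves away from $v$ in the tree, to depth at most $R-1$. Each clause used gains a true literal. Any other clause contains at most one flipped variable, which does not support it. Hence the result is a solution.

Membership of a variable $u$ in $W_j$ is determined in $\mathcal B(u,j)$, which gives locality. The move $M_v(x)$ flips $v$ and otherwise only variables of lower level, which gives independence. ∎

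Choose $x_0\in S$ uniformly. Select each move at $x_0$ independently with probability $\gamma$, and let $z$ be $x_0$ plus the sum of the selected moves. The next lemma shows that $z$ does not avoid any large part of $S$.

**Lemma 14.** *There is $\Gamma=\Gamma(D)$ such that, for every $q:S\to[0,1]$ with average $\bar q$,*
$$\sum_{x\in S}\Pr[z=x]\,q(x)\ge\bar q^{\,2}e^{-\Gamma\gamma^2n}.$$

*Proof.* Form a multigraph on $S$ with an arc $x\to x+M_v(x)$, labelled $v$, for every move. Let $\mathrm{in}_v(x)\le2^D$ count the arcs labelled $v$ that enter $x$. This number depends only on the values of $x$ in $\mathcal B(v,R)$. Put $\Delta(x)=\mathrm{out}(x)-\mathrm{in}(x)$, the out-degree minus the in-degree. An arc affects at most $D$ labels, so $\Delta$ changes along it by at most $\Lambda=D(2^D+1)$.

We first bound $m(\tau)=\mathsf E\,e^{\tau\Delta(x_0)}$, in the manner of Chatterjee [2007]. For $\tau\ge0$,
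$$|S|\,m'(\tau)=\sum_{x\to y}\big(e^{\tau\Delta(x)}-e^{\tau\Delta(y)}\big)\le\tau\Lambda\sum_{x\to y}e^{\tau\Delta(x)}\le\tau\Lambda n\,|S|\,m(\tau).$$
Hence $m(\gamma)\le e^{\Lambda\gamma^2n/2}$.

Now fix $x\in S$. Choose a set $I$ of regular variables at pairwise distance more than $2R$, and an entering arc labelled $v$ for each $v\in I$. No clause meets two of these moves. Undoing them all therefore gives a solution $x_0$, at which the same moves are available, and $\mathrm{out}(x_0)\le\mathrm{out}(x)+D|I|$. Different choices give different pairs $(x_0,I)$. Thus
$$|S|\Pr[z=x]\ge(1-\gamma)^{\mathrm{out}(x)}\sum_I\prod_{v\in I}a_v,\qquad a_v=\gamma(1-\gamma)^D\,\mathrm{in}_v(x).$$

The sum is the independence polynomial of a graph of degree at most $D$, with all $a_v\le\gamma2^D$. Deleting one vertex divides such a polynomial by at most $1+\gamma2^D$. Adding the vertices one at a time therefore bounds the sum below by
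$$\prod_v\big(1+a_v(1+\gamma2^D)^{-D}\big)\ge e^{\gamma\,\mathrm{in}(x)-O(\gamma^2n)}.$$
So $|S|\Pr[z=x]\ge e^{-\gamma\Delta(x)-O(\gamma^2n)}$, with constants depending only on $D$. Finally, Cauchy–Schwarz gives $\bar q^{\,2}\le\mathsf E[q(x_0)e^{-\gamma\Delta(x_0)}]\,m(\gamma)$. ∎

The last lemma lets the unknown error select the moves. This finishes the proof of Theorem 10.

**Lemma 15.** *The fixed formula $F$ has the property stated in Theorem 10.*

*Proof.* Let $q(x)$ be the probability, over uniform $A$, that the solver outputs $x$ on input $(A,Ax)$. Then $\delta=2^{-d}\sum_{x\in S}q(x)$, so $\bar q=\delta2^d/\#F$.

Given $(H,He)$, choose $x_0$ uniformly, and let the first $N$ moves at $x_0$ be the columns of a matrix $M$. Add each remaining move to $x_0$ with probability $\gamma$, obtaining $x_1$. The unknown vector $z=x_1+Me$ has the law in Lemma 14.

By Lemma 13, $M$ has a left inverse $M^-$. Put $A=HM^-+A_0$, where $A_0$ is uniform subject to $A_0M=0$. Then $A$ is uniform and independent of $z$, and we can compute $Az=Ax_1+He$. Run the solver on $(A,Az)$. If it returns $z$, we recover $e=M^-(z+x_1)$. Lemma 14 bounds the probability of this event as required.

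The choices $x_0,x_1,A_0$ are independent of $(H,e)$. By averaging, we may fix them and build them into the circuit. ∎

## 5 The Impact of XOR-clause Width

Dudek et al. [2017] observed that the scaling of CryptoMiniSAT does not depend on $p$ for $0.15<p<0.9$. We prove that a plateau exists for the problem itself.

**Theorem 16.** *Let $|1-2p|<s<1$. Randomized polynomial-time row operations transform $Q^{1/2}(n,sn)$ into $Q^p(n,sn)$, and conversely, preserving the solution set and with error $e^{-\Omega(n)}$ in total variation.*

*Proof.* Starting from a uniform system, treat the equations one at a time. For the current equation, put each variable in a set $K$ independently with probability $|1-2p|$. By a Chernoff bound and Lemma 1, the other $d-1$ rows have rank $|K|$ on these columns, except with probability $e^{-\Omega(n)}$.

Add a combination of those equations to the current one so that its coefficients on $K$ all become $0$ if $p\le1/2$, or all become $1$ if $p>1/2$. Choose this combination without looking at its other coefficients or its right-hand side, so that these remain uniform. The new equation is a random XOR-clause with variable-probability $p$, independent of the others.

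Conversely, multiply the system by a uniform invertible matrix. The law of the result depends only on the row-equivalence class of the input. By the first part, this class is distributed as for a uniform system, up to the stated error. ∎

The hardness statements in Theorem 2(c) and Corollary 11(b) therefore extend to every such $p$. At $s=0.7$ the interval is $(0.15,0.85)$, close to the observed plateau. At $s=0.4$ it is $(0.3,0.7)$, narrower than the observed one.

## 6 Conclusion

We showed that satisfiable random CNF-XOR formulas have an easy phase although their solutions are separated. For $k=2$, this phase ends exactly at $\sigma(r)$ if and only if the linearization barrier holds. For every admissible $(k,r)$, exponential hardness of decoding implies an exponentially hard phase just below the satisfiability threshold.

We have not located the exact boundary for $k\ge3$, where a clause no longer reduces to implications. Our hardness results also leave open higher clause densities and variable-probabilities with $|1-2p|\ge s$.
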